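# Packing Steiner Trees: Lower Bounds for Two Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum weight Steiner tree packings in a switchbox with unit capacities and nonnegative edge weights that are the same for all nets. For one net the problem is solvable in polynomial time. We show that for two nets it is strongly $\mathcal{NP}$-hard, and W[1]-hard in the number of terminals, even if all terminals lie on one side of the box. We also construct two-net switchboxes with $h$ rows and $O(h^3)$ columns in which every linear relaxation that gives the optimum value for all weights has $2^{\Omega(h)}$ inequalities, even if additional variables are allowed. This bound is unconditional and is tight up to the constant in the exponent. It implies that no class of valid inequalities separated exactly by a min-plus recursion of polynomial length can close the integrality gap for all weights. The hardness results also hold for unit weights in planar graphs with all terminals on the outer face. They do not cover unit weights in a complete grid.

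**Key words.** dynamic programming, extended formulation, parameterized complexity, separation, Steiner tree, switchbox routing

**AMS subject classifications.** 90C27, 90C57, 68Q17

## 1. Introduction

Let $G=(V,E)$ be a graph and let $T_1,\dots,T_N\subseteq V$. The sets $T_i$ are called *nets* and their elements *terminals*. A *packing* consists of pairwise disjoint edge sets $S_1,\dots,S_N$ such that $S_i$ connects all terminals of $T_i$. Given weights $w\in\mathbb Z_+^E$, we look for a packing that minimizes $\sum_i w(S_i)$. An instance is a *switchbox* if $G$ is a complete rectangular grid graph and all terminals lie on its boundary.

Grötschel, Martin, and Weismantel [GMW96] attack this problem with cutting planes. For planar graphs with all terminals on the outer face, they separate the Steiner partition inequalities, which concern one net, by dynamic programming. A second dynamic program bounds the violation of the extended alternating cycle inequalities, which concern two nets. Both descend from the recursion of Dreyfus and Wagner [DW71] for a single tree. That recursion is exponential only in the number of terminals, and it becomes polynomial when the terminals lie on one face [EMV87]. One may therefore hope that further inequalities and further recursions will account completely for the interaction of two nets. We show that they cannot.

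The hardness results known to us use either many nets or terminals on many faces. With an unbounded number of nets, knock-knee channel routing is $\mathcal{NP}$-complete [S87], [L01]. So is the planar edge-disjoint paths problem with terminals on the outer face [S09], even when the many paths join only two pairs of nodes [N12]. Minimizing the total length of such paths remains hard under the Eulerian condition [BNSWW97]. Packing two trees in a planar graph is $\mathcal{NP}$-complete when the position of the terminals is unrestricted [KPS90], [ACJ12].

With the number of terminals as parameter, shortest node-disjoint paths with terminals on one face can be found in fixed-parameter time [DIKM18]. Hamm, Jansen, and Motiei [HJM26] prove W[1]-hardness for a planar design problem with two trees. Their trees may share edges, however, and are subject to depth and demand bounds. To our knowledge, the complexity of the weighted packing problem for two nets with terminals on one face has been open.

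Our main construction (Theorem 4.3) is a two-net switchbox, depending only on integers $n$ and $d$, with $O(nd)$ rows and $O(n^2)$ terminals, all in the bottom row. By a choice of weights, it expresses the minimization of any sum of pairwise integer costs over $n$ variables with $d$ values each.

In §2 we prove an inequality that limits what two trees can gain by crossing. In §3 we use it to force optimal packings to execute a simple kind of program, and in §4 we write the program. Lower bounds on running times follow in §5. Lower bounds on relaxations and separation recursions follow in §6.

## 2. Notation and a basic inequality

From now on there are two nets, and they are disjoint. For $F\subseteq E$, we write $V(F)$ for the set of endnodes of $F$ and $\chi^F$ for its incidence vector. For $z\in\mathbb R^E$, we set $z(F):=\sum_{e\in F}z_e$. The set of edges at a node $v$ is $\delta(v)$. The grid node in column $c$ and row $r$ is $(c,r)$, where row $0$ is the bottom row.

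The *load* of a packing $(S_1,S_2)$ is the vector $z=\chi^{S_1}+\chi^{S_2}\in\{0,1\}^E$, so the packing has weight $w^Tz$. A packing is *minimal* if each $S_i$ is a tree whose leaves belong to $T_i$. Since weights are nonnegative, the optimum is attained by a minimal packing. A node is *shared* if it lies in $V(S_1)\cap V(S_2)$.

The alternating cycle inequalities of [GMW96, §4] rest on the observation that connecting one net cuts off terminals of the other. We use the same observation to count the edges in a cut.

**Lemma 2.1.** *Consider a switchbox with all terminals in the bottom row, and a subgraph $H$ in which every terminal has degree one. Let $(S_1,S_2)$ be a minimal packing contained in $H$.*

(a) *Every shared node has degree four in $H$ and degree two in each tree.*

(b) *Let $C$ be the set of edges of $H$ between two neighboring columns. Suppose that the terminals to the left of $C$ belong alternately to the two nets, and that each net has a terminal to the right of $C$. If $a^i$ terminals of $T_i$ and $q$ shared nodes lie to the left of $C$, then*
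$$|S_i\cap C|\ge a^i-q\qquad(i=1,2).$$

*Proof.* A shared node has degree at least two in $H$. It is therefore not a terminal, and hence not a leaf of either tree. Since degrees in the grid are at most four, (a) follows.

For (b), delete from $S_i$ its edges in $C$, and one of its two edges at each shared node to the left of $C$. The tree falls into at most $|S_i\cap C|+q+1$ components. One of them contains a terminal to the right of $C$ and hence no terminal to the left. It suffices to show that the $a^i$ terminals on the left lie in distinct components.

Let $P$ be the path in $S_i$ between two of them. The other net has a terminal between these two and a terminal to the right of both. By planarity, the path that joins these terminals in the other tree meets $P$ in a node $v$. This node is shared, so it is an inner node of $P$, and $P$ contains both edges of $S_i$ at $v$. If $v$ is to the left of $C$, one of these edges has been deleted. Otherwise $P$ contains an edge of $C$. □

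## 3. Token programs and their switchboxes

A *program* on rows $1,\dots,g$ is a sequence of $m$ steps together with a list of *prescriptions* of the form $y^t_r=0$ or $y^t_r=1$. A *run* is a sequence $y=(y^0,\dots,y^m)$ of vectors in $\{0,1\}^g$ with
$$y^0=(0,\dots,0),\qquad y^m=(1,1,0,\dots,0)$$
that satisfies the prescriptions and obeys every step. Step $t$ is of one of the following three types. Entries that are not mentioned remain unchanged.

- *Feed:* $y^{t-1}_1=0$ and $y^t_1=1$.
- *Exchange at $r$:* $y^t_r+y^t_{r+1}=y^{t-1}_r+y^{t-1}_{r+1}$.
- *Reduction at $r$:* for some $s\in\{0,1\}$, the entries in rows $r,\dots,r+3$ change from $(s,s,s,s)$ to $(s,0,0,s)$.

We call the ones *tokens*. An exchange either swaps the contents of two rows or leaves them in place. A reduction is *active* if $s=1$. We consider only programs that have a run. Such a program has at least two feeds.

The switchbox of a program has rows $0,\dots,g$ and columns $0,\dots,3m+2$. We define its terminals and a subgraph $H$. Begin with all horizontal edges in rows $1,\dots,g$ between columns $0$ and $3m+1$. For each step $t$, put $c:=3t-2$ and make the following changes.

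- *Feed:* delete the edge $(c,1)(c+1,1)$, add the edge $(c+1,0)(c+1,1)$, and make $(c+1,0)$ a terminal. The terminal of the $j$th feed belongs to $T_1$ if $j$ is odd and to $T_2$ if $j$ is even.
- *Exchange at $r$:* add the edge $(c,r)(c,r+1)$.
- *Reduction at $r$:* add the vertical paths from $(c,r)$ to $(c,r+2)$ and from $(c+1,r+1)$ to $(c+1,r+3)$. Delete the two horizontal edges between $(c,r+2)$ and $(c+2,r+2)$, and the edge $(c+1,r+1)(c+2,r+1)$. We call $v=(c,r+1)$ the *center* of the step. (See Figure 1.)

```
row r+3   ---o-------u'------o---
                     |
row r+2   ---o       o       o---
             |       |
row r+1   ---v-------o       o---
             |
row r     ---u-------o-------o---

             c      c+1     c+2
```
FIG. 1. *The part of $H$ that belongs to a reduction.*

Finally, add the edge $(3m+1,1)(3m+1,0)$ and the path through $(3m+1,2)$, $(3m+2,2)$, $(3m+2,1)$, $(3m+2,0)$. Put $(3m+2,0)$ into $T_1$ and $(3m+1,0)$ into $T_2$. We call these two terminals the *roots*.

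All terminals have degree one in $H$, and the centers are the only nodes of degree four. For $0\le t\le m$, let $e^t_r$ be the edge $(3t,r)(3t+1,r)$ and set $C_t:=\{e^t_1,\dots,e^t_g\}$. Lemma 2.1 applies to every $C_t$. We identify $y^t_r$ with the load of $e^t_r$, so that functions of $y$ become functions of $z$.

Let $a_t$ be the number of feeds and $Z_t$ the set of centers in steps $1,\dots,t$. Define the affine functions
$$\Phi(z):=\sum_{t=0}^m\Big(2z(C_t)+\sum_{v\in Z_t}z(\delta(v))-2a_t\Big)$$
and
$$\Psi(z):=\sum_{\substack{\text{step }t\text{ is a}\\ \text{reduction at }r}}\big(y^{t-1}_r+y^{t-1}_{r+3}-2y^{t-1}_{r+1}\big)+\sum_{\substack{y^t_r=0\\ \text{prescribed}}}y^t_r+\sum_{\substack{y^t_r=1\\ \text{prescribed}}}(1-y^t_r).$$

**Lemma 3.1.** *For every run $y$ there is a packing $P(y)$ in $H$ whose load $z$ agrees with $y$ on the edges $e^t_r$ and satisfies $\Phi(z)=\Psi(z)=0$.*

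*Proof.* Color the tokens of each $y^t$ alternately with $1$ and $2$, from the top down and beginning with $1$. Put $e^t_r$ into $S_i$ if it carries a token of color $i$. Within a step, let each token continue along its row, with the following exceptions.

In an exchange, a token that moves to an empty row uses the vertical edge. This does not change the order of the tokens.

In the $j$th feed, the new token is joined to the new terminal. It is the lowest token, and the number of tokens is now congruent to $j$ modulo $2$. Hence its color matches the net of that terminal.

In an active reduction, the token of row $r+2$ goes down through $v$ and joins the token of row $r$ at $u$. The token of row $r+1$ passes horizontally through $v$ and joins the token of row $r+3$ at $u'$. In both cases the two tokens have the same color. Since two consecutive tokens disappear, all remaining tokens keep their colors.

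At the end, the token in row $2$ has color $1$ and the token in row $1$ has color $2$. We join them to the roots. Every terminal is then connected to the root of its net, and no edge is used twice.

If $q_t$ reductions are active in steps $1,\dots,t$, then $z(C_t)=a_t-2q_t$ and $\sum_{v\in Z_t}z(\delta(v))=4q_t$. Thus $\Phi(z)=0$. The equation $\Psi(z)=0$ holds because $y$ is a run. □

The converse must allow for trees that turn back, branch in unexpected places, or pass through a center without crossing.

**Lemma 3.2.** *Let $z$ be the load of a minimal packing in $H$. Then $\Phi(z)\ge0$. If $\Phi(z)=0$, then $\Psi(z)\ge0$. If $\Phi(z)=\Psi(z)=0$, then the loads $y^t_r$ form a run.*

*Proof.* Let $a^i_t$ be the number of terminals of $T_i$ to the left of $C_t$, and let $q_t$ be the number of shared nodes there. By Lemma 2.1(a), the $t$th summand of $\Phi(z)$ equals
$$2\sum_{i=1}^2\big(|S_i\cap C_t|-a^i_t+q_t\big)+\sum_{v\in Z_t\text{ not shared}}z(\delta(v)).$$
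It is nonnegative by Lemma 2.1(b). Suppose from now on that $\Phi(z)=0$. Then every center is either shared or unused, and
$$|S_i\cap C_t|=a^i_t-q_t\qquad(i=1,2;\ t=0,\dots,m).\tag{3.1}$$

By minimality, an edge at a nonterminal leaf of $H$ is unused. Likewise, the two edges at a node of degree two in $H$ are both unused or belong to the same tree. The edge at a terminal is always used. These facts show that $y^0$ and $y^m$ are as required and that all feeds are obeyed. They also show that a row not involved in a step is either unused during that step or traversed by one tree. It then follows from (3.1) that all exchanges are obeyed.

Let step $t$ be a reduction at $r$, with $u,u',v$ as in Figure 1. The edges $e^t_{r+1}$ and $e^t_{r+2}$ end in leaves of $H$ and are unused. We distinguish two cases.

(1) *The center $v$ is unused.* Then $y^{t-1}_{r+1}=y^{t-1}_{r+2}=0$, and rows $r$ and $r+3$ keep their loads. The contribution of the step to $\Psi$ is $y^{t-1}_r+y^{t-1}_{r+3}\ge0$. If it is zero, the step is obeyed with $s=0$.

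(2) *The center $v$ is shared.* Then the two middle edges $e^{t-1}_{r+1}$ and $e^{t-1}_{r+2}$ are used, and so are the paths from $v$ to $u$ and to $u'$. Each of $u,u'$ has degree three and thus lies in exactly one tree. Any used edge of $C_{t-1}\cup C_t$ in row $r$ belongs to the tree through $u$. Any such edge in row $r+3$ belongs to the tree through $u'$.

By (3.1), each tree has exactly one edge fewer in $C_t$ than in $C_{t-1}$, and this difference arises in rows $r,\dots,r+3$. If $u$ and $u'$ were in the same tree, the other tree would contain both middle edges and would lose two edges. Hence $u$ and $u'$ lie in different trees, and each tree contains exactly one middle edge.

For the tree through $u$ we obtain $1+y^{t-1}_r-y^t_r=1$. Since $u$ is not a leaf, $y^{t-1}_r=y^t_r=1$. The same argument applies to $u'$ and row $r+3$. Thus the step is obeyed with $s=1$, and it contributes zero to $\Psi$.

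The remaining terms of $\Psi$ are nonnegative, and they vanish exactly when the prescriptions hold. □

We can now turn any linear objective on runs into edge weights.

**Theorem 3.3.** *Consider a program that has a run, and an affine function $f$ of the entries $y^t_r$ with integer coefficients. One can compute in polynomial time weights $w\in\mathbb Z^E_+$ on the switchbox of the program and an integer $\kappa$ such that*

(a) *$P(y)$ has weight $\kappa+f(y)$ for every run $y$;*

(b) *the minimum weight of a packing is $\kappa+\min\{f(y)\mid y\text{ is a run}\}$.*

*The weights are bounded by a polynomial in $g$, $m$, and the largest absolute value of a coefficient of $f$.*

*Proof.* Let $B$ be the sum of the absolute values of all coefficients of $\Phi$, $\Psi$, and $f$, including the constant terms. Set $L:=2B+1$, and let $\Omega(z)$ be the total load of the grid edges outside $H$. Define $w$ and $\kappa$ by the identity
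$$w^Tz-\kappa=L^3\Omega(z)+L^2\Phi(z)+L\Psi(z)+f(z).$$

All edges have nonnegative coefficients in $\Omega$ and $\Phi$. The functions $\Psi$ and $f$ involve only the edges $e^t_r$, and these have weight at least $2L^2-LB>0$. Hence $w\ge0$. Statement (a) follows from Lemma 3.1.

Let $z$ be the load of any minimal packing in the grid. If $\Omega(z)=\Phi(z)=\Psi(z)=0$, then by Lemma 3.2 its weight is $\kappa+f(y)$ for some run $y$. Otherwise, by the same lemma, the first nonzero number among $\Omega(z),\Phi(z),\Psi(z)$ is a positive integer. For some $j\in\{1,2,3\}$ we then have
$$w^Tz-\kappa\ge L^j-L^{j-1}B>B.$$
Since $f(y)\le B$ for every run, this packing is not optimal. This proves (b). □

## 4. Encoding pairwise costs

Fix $n,d\ge2$. We write a program that chooses $n$ values in $\{1,\dots,d\}$ and inspects every pair of them. Each feed costs a terminal, so we want the number of feeds to be independent of $d$. We therefore store a value in the position of two tokens.

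Two values will be compared in a $d\times d$ array through which tokens can move only monotonically. This layout is modeled on reductions from grid tiling [M07], [MS14]. The difficulty here is that tokens are indistinguishable and may stray from one variable to another. We prevent this by counting modulo four.

Let $g:=4(nd+1)$. For $j=0,\dots,nd$, *bin $j$* consists of rows $4j+1,\dots,4j+4$, and its *content* is the number of tokens in it. We use three operations.

- To *mix* $k$ consecutive rows, perform $k-1$ sweeps of exchanges over them from bottom to top. As in bubble sort, this can produce every rearrangement of the tokens in these rows.
- To *halve* a bin, perform a reduction on its four rows. This is possible exactly when its content is $0$ or $4$, and the content becomes $0$ or $2$, respectively.
- To *require content $k$* in a bin, prescribe ones in its lowest $k$ rows and zeros in the others. We do this only directly after a mix that includes the bin.

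A *register* consists of $d$ consecutive bins $\ell+1,\dots,\ell+d$, where $\ell\ge0$. Bin $\ell+p$ is its *position $p$*. The register *holds $p$* if position $p$ has content $2$ and all its other bins are empty. Bin $0$ is empty before and after each of the two procedures below.

**Procedure** REFILL$(k)$, for the register $\ell+1,\dots,\ell+d$ and $k\in\{3,4\}$.

(1) Repeat $k$ times: feed, then mix bin $0$.

(2) For $j=1,\dots,\ell$: mix bins $j-1$ and $j$, and require content $k$ in bin $j$.

(3) For $j=\ell+1,\dots,\ell+d$: mix bins $j-1$ and $j$. After the last mix, require content $0$ in bin $\ell+d$.

(4) For $j=\ell+d,\dots,1$: mix bins $j-1$ and $j$, and require content $0$ in bin $j-1$.

(5) Halve every bin of the register.

**Lemma 4.1.** *Every execution of* REFILL *restores the contents of all bins outside the register. Moreover, the following statements hold.*

(a) *After* REFILL$(4)$ *on an empty register, the register holds some value. Every value is possible.*

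(b) REFILL$(3)$ *can be executed only if the number of tokens in the register is congruent to $1$ modulo $4$.*

(c) *If the register contains just one token, at position $p$, then after* REFILL$(3)$ *it holds a value $p'\ge p$. The outcome $p'=p$ is possible.*

*Proof.* Parts (1) and (2) bring $k$ tokens to bin $\ell$ and shift the former contents of bins $1,\dots,\ell$ down by one bin. Part (3) distributes these $k$ tokens and those of the register over bins $\ell,\dots,\ell+d-1$. Part (4) shifts the contents of bins $0,\dots,\ell+d-1$ up by one bin. So the register has gained $k$ tokens, and all other contents are restored.

Part (5) requires every position to have content $0$ or $4$. This proves (b), and it shows that the register holds a value in cases (a) and (c). In (a), the four tokens can be carried upward in part (3) and left in any of the bins $\ell,\dots,\ell+d-1$.

In (c), the old token is first involved when bins $\ell+p-1$ and $\ell+p$ are mixed. It therefore ends part (3) in bin $\ell+p-1$ or higher, which gives $p'\ge p$. We obtain $p'=p$ by carrying the three new tokens to this mix and leaving all four tokens in the lower bin. □

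The second procedure interchanges two neighboring registers. Let $X$ occupy bins $\ell+1,\dots,\ell+d$ and let $Y$ occupy the next $d$ bins. Label their positions $X_1,\dots,X_d$ and $Y_1,\dots,Y_d$. The labels serve only for the analysis.

**Procedure** CROSS.

(1) For $p=d,\dots,1$, and within this loop for $q=1,\dots,d$, perform *meeting $(p,q)$* on bins $\ell+p+q-1$ and $\ell+p+q$: mix the two bins, halve the lower one, mix the two bins again, and interchange their labels.

(2) Apply REFILL$(3)$ to each of the two registers.

When meeting $(p,q)$ begins, the label $X_p$ has moved up $q-1$ times and the label $Y_q$ has moved down $d-p$ times. The meeting thus concerns exactly these two labels. After part (1), the lower $d$ bins are labeled $Y_1,\dots,Y_d$ and the upper $d$ bins $X_1,\dots,X_d$. We regard the registers as having changed places. A meeting is *active* if its reduction is active.

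**Lemma 4.2.** *Suppose that $X$ holds $\alpha$ and $Y$ holds $\beta$. In every execution of* CROSS, *exactly one meeting $(p,q)$ is active. After part* (1), *$X$ and $Y$ contain one token each, at positions $\alpha'$ and $\beta'$, say. After part* (2), *they hold values $\alpha''$ and $\beta''$. These numbers satisfy*
$$\alpha\ge p\ge\alpha',\qquad \alpha''\ge\alpha',\qquad \beta\le q\le\beta'\le\beta''.\tag{4.1}$$
*There is an execution in which equality holds throughout.*

*Proof.* The two registers contain four tokens at the start. An active meeting needs all four and leaves two, so at most one meeting is active. By Lemma 4.1(b), the number of tokens in each register after part (1) is congruent to $1$ modulo $4$. Each register therefore contains exactly one token, and exactly one meeting was active.

A token that takes part in a meeting $(i,j)$ leaves it in a bin labeled $X_i$ or $Y_j$. Its next meeting, if there is one, is $(i,j+1)$ or $(i-1,j)$. Along the meetings of a token, the first index thus never increases and the second never decreases.

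The tokens of $X$ start at meeting $(\alpha,1)$ and those of $Y$ at meeting $(d,\beta)$. All of them reach the active meeting $(p,q)$, so $p\le\alpha$ and $q\ge\beta$. Applying the same monotonicity to the two surviving tokens gives $\alpha'\le p$ and $\beta'\ge q$. Lemma 4.1(c) yields the remaining inequalities.

To obtain equality, let all tokens follow their labels except at meeting $(\alpha,\beta)$. At that meeting, move all four tokens into the lower bin, halve it, and give one survivor to each label. Any other meeting involves at most two tokens, which can wait in the upper bin while the empty lower bin is halved. Finally, use the outcome $p'=p$ of Lemma 4.1(c) in both refills. □

The complete program divides bins $1,\dots,nd$ into $n$ registers, numbered from the bottom up. It has three phases.

(1) Apply REFILL$(4)$ to every register.

(2) Reverse the order of the registers by $\binom n2$ calls of CROSS. Every pair $i<j$ is crossed once, with register $i$ in the role of $X$.

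(3) Repeat $n-1$ times: mix all rows and halve bin $0$. Then mix all rows once more.

Phase (3) starts with $2n$ tokens and can always be executed so that it ends in $(1,1,0,\dots,0)$. The program has $4n+6\binom n2=3n^2+n$ feeds and $O(n^3d^2)$ steps. Let $I(n,d)$ denote its switchbox.

**Theorem 4.3.** *For $n,d\ge2$, the switchbox $I(n,d)$ has two nets, $4nd+5$ rows, $O(n^3d^2)$ columns, and $3n^2+n+2$ terminals, all in the bottom row. It has packings $P_b$, for $b\in\{1,\dots,d\}^n$, with the following property. Given integers $\varphi_{ij}(p,q)$ for $1\le i<j\le n$ and $1\le p,q\le d$, set*
$$\varphi(b):=\sum_{i<j}\varphi_{ij}(b_i,b_j).$$
*One can compute in polynomial time $w\in\mathbb Z^E_+$ and $\kappa\in\mathbb Z$ such that every $P_b$ has weight $\kappa+\varphi(b)$, and the minimum weight of a packing is $\kappa+\min_b\varphi(b)$. The weights are bounded by a polynomial in $n$, $d$, and $\max|\varphi_{ij}(p,q)|$.*

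*Proof.* For each $b$, fix a run $y_b$ in which register $i$ receives the value $b_i$ in phase (1) and (4.1) always holds with equality. Such a run exists by Lemmas 4.1 and 4.2. Put $P_b:=P(y_b)$.

For an arbitrary run, let $\Delta$ be the sum, over all calls of CROSS, of
$$2(\alpha-\alpha')+2(\alpha''-\alpha')+2(\beta'-\beta)+2(\beta''-\beta').$$
Each of the numbers $2\alpha,\alpha',2\alpha'',2\beta,\beta',2\beta''$ is the sum of the positions of the tokens in a fixed set of bins at a fixed time. Hence $\Delta$ is given by a linear function of the entries $y^t_r$ with integer coefficients of polynomial size. By (4.1), $\Delta\ge0$ on all runs. If $\Delta=0$, then every register keeps its initial value $b_i$, and the active meeting of registers $i<j$ is $(b_i,b_j)$.

Let $s_{ij}(p,q)\in\{0,1\}$ indicate whether meeting $(p,q)$ of registers $i<j$ is active. This is one of the entries $y^t_r$. With $M:=\sum_{i<j}\sum_{p,q}|\varphi_{ij}(p,q)|$, define
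$$f:=(2M+1)\Delta+\sum_{i<j}\sum_{p,q}\varphi_{ij}(p,q)\,s_{ij}(p,q).$$
A run with $\Delta\ge1$ has $f>M$. A run with $\Delta=0$ and initial values $b$, such as $y_b$, has $f=\varphi(b)\le M$. The claim now follows from Theorem 3.3. □

## 5. Lower bounds on running times

We use three standard results. Deciding whether a graph on $d$ nodes has a clique of size $n$ is $\mathcal{NP}$-complete, and W[1]-hard with parameter $n$ [DF95]. Under the exponential time hypothesis (ETH), this problem cannot be solved in time $F(n)d^{o(n)}$ for any computable function $F$ [CHKX06]. Under the same hypothesis, 3-colorability of graphs on $n$ nodes cannot be decided in time $2^{o(n)}$ [IPZ01].

**Theorem 5.1.** *Consider the minimum weight packing problem for two nets in a switchbox with $h$ rows and $\tau$ terminals, all in the bottom row. Let the weights be positive integers bounded by a suitable fixed polynomial in $|V|$.*

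(a) *The problem is $\mathcal{NP}$-hard, and it is W[1]-hard with parameter $\tau$.*

(b) *Under ETH, it cannot be solved in time $F(\tau)|V|^{o(\sqrt\tau)}$ for any computable function $F$.*

(c) *Under ETH, it cannot be solved in time $2^{o(h)}|V|^{O(1)}$.*

*Statements* (a) *and* (b) *also hold for two nets and unit weights in planar graphs of maximum degree four with all terminals on the outer face.*

*Proof.* Given a graph on $\{1,\dots,d\}$ and an integer $n$ with $2\le n\le d$, let $\varphi_{ij}(p,q)$ be $0$ if $p$ and $q$ are adjacent, and $1$ otherwise. Then $\min\varphi=0$ if and only if the graph has a clique of size $n$. The switchbox $I(n,d)$ has $d^{O(1)}$ nodes and $\tau=3n^2+n+2$ terminals. Theorem 4.3 thus gives (a) and (b) for nonnegative weights.

Given a graph on $\{1,\dots,n\}$, take $d=3$. Let $\varphi_{ij}(p,q)$ be $1$ if $ij$ is an edge and $p=q$, and $0$ otherwise. Then $\min\varphi=0$ if and only if the graph is 3-colorable. Since $h=12n+5$ and $|V|=O(n^4)$, we obtain (c) for nonnegative weights.

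To make the weights positive, replace $w_e$ by $(|E|+1)w_e+1$. The old optimum is recovered from the new one by integer division by $|E|+1$. For the last assertion, replace every edge by a path whose number of edges is its new weight. □

By the equivalence of separation and optimization [GLS88], Theorem 5.1 has the following consequence. Unless $\mathcal P=\mathcal{NP}$, no class of valid inequalities with polynomial encoding length and a polynomial time separation algorithm yields the optimum value for all weighted two-net switchboxes. For separation by min-plus recursions, we now remove the complexity assumption.

## 6. Lower bounds on relaxations and separation recursions

Let $x=(x^1,x^2)\in\mathbb R^E\times\mathbb R^E$. A *relaxation* of an instance is a polyhedron $Q$ in the variables $x$ and any number of additional variables $\xi$, such that the vector $(\chi^{S_1},\chi^{S_2})$ of every packing extends to a point of $Q$. Its *size* is the number of inequalities in its description. Equations are not counted.

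We call $Q$ *exact* if, for every $w\in\mathbb Z_+^E$, the minimum of $w^T(x^1+x^2)$ over $Q$ is the minimum weight of a packing. Every extended formulation of the Steiner tree packing polyhedron of [GMW96] is exact. Exactness is a weaker demand, since it concerns only objectives that treat the two nets alike.

We follow the factorization method of [Y91] and [FMPTW15], and use the following result of Kaibel and Weltge [KW15]. If nonnegative functions $\lambda_k,\sigma_k$ satisfy
$$(|U\cap W|-1)^2=\sum_{k=1}^K\lambda_k(U)\sigma_k(W)\qquad\text{for all }U,W\subseteq\{1,\dots,n\},\tag{6.1}$$
then $K\ge(3/2)^n$.

**Theorem 6.1.** *For $n\ge2$, every exact relaxation of $I(n,2)$ has size at least $(3/2)^n-1$. This switchbox has $h=8n+5$ rows and $O(h^3)$ columns.*

*Proof.* Rename the two values as $0$ and $1$, and identify $b\in\{0,1\}^n$ with its support $W$. For $U\subseteq\{1,\dots,n\}$, we have
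$$(|U\cap W|-1)^2=1-\sum_{i\in U}b_i+2\sum_{i,j\in U,\ i<j}b_ib_j.$$
Since $n\ge2$, the constant and linear terms can be included in pairwise terms. Theorem 4.3 therefore gives weights $w_U$ and an integer $\kappa_U$ such that $P_W$ has weight $\kappa_U+(|U\cap W|-1)^2$ and no packing has weight below $\kappa_U$. The packings $P_W$ do not depend on $U$.

Let $Q$ be an exact relaxation of size $s$. The function $w_U^T(x^1+x^2)-\kappa_U$ is nonnegative on $Q$. By Farkas's lemma, it agrees on $Q$ with a nonnegative combination of the constant $1$ and the slacks of the $s$ inequalities. The multipliers depend only on $U$.

For every $W$, fix a point of $Q$ that extends the vector of $P_W$. The slacks at this point depend only on $W$. Evaluating the combination there gives (6.1) with $K=s+1$. □

A *min-plus recursion of length $s$* is a sequence of functions $\rho_1,\dots,\rho_s$ of $x$, each of which is an affine function, the sum of two earlier functions, or the minimum of two earlier functions. It *accepts* a point $x$ with $0\le x\le1$ if $\rho_s(x)\ge0$.

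Recursions (3.5) and 4.4 of [GMW96] have this form and have polynomial length, when their shortest path values are computed by the Bellman–Ford recursion. For paths with one cost-free edge, an additional index records whether that edge has been used. Several tests can be combined into one by taking a minimum.

**Corollary 6.2.** *Suppose that a min-plus recursion of length $s$ accepts the vectors of all packings of $I(n,2)$. Suppose also that, for every $w\in\mathbb Z_+^E$, the minimum of $w^T(x^1+x^2)$ over the accepted points is the minimum weight of a packing. Then*
$$s\ge\tfrac12(3/2)^n-2|E|-1=\tfrac12(3/2)^n-O(n^4).$$

*Proof.* We convert the recursion into a linear system, in the manner of Martin [M91]. Introduce a variable $\xi_k$ for each $\rho_k$, and impose

- $\xi_k\le\rho_k(x)$ if $\rho_k$ is given as an affine function;
- $\xi_k\le\xi_i+\xi_j$ if $\rho_k=\rho_i+\rho_j$;
- $\xi_k\le\xi_i$ and $\xi_k\le\xi_j$ if $\rho_k=\min\{\rho_i,\rho_j\}$.

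Add $\xi_s\ge0$ and $0\le x\le1$. By induction, every solution satisfies $\xi_k\le\rho_k(x)$ for all $k$, so $x$ is accepted. Conversely, an accepted point extends to a solution by setting $\xi_k:=\rho_k(x)$. The system is thus an exact relaxation of size at most $2s+1+4|E|$, and Theorem 6.1 applies. □

A standard sweep of the grid shows that the dependence on $h$ in Theorems 5.1(c) and 6.1 is optimal up to the constant in the exponent. We include the argument for completeness. See [CC18] for such a sweep with one tree, and [MRC90] for the passage to a linear system.

**Proposition 6.3.** *Every two-net switchbox with $h$ rows that has a packing has an exact relaxation of size $2^{O(h)}|V|$. An optimal packing can be found with $2^{O(h)}|V|$ arithmetic operations.*

*Proof.* Process the nodes column by column, from bottom to top. At any time, at most $h+1$ edges leave the processed part. For each net, record which of these edges it uses and how they are partitioned by its components in the processed part. Also record which classes contain a terminal of the net, and whether a component containing such a terminal has already been closed. An isolated terminal counts as a component. By planarity the partition of each net is noncrossing, so there are $2^{O(h)}$ states at any time.

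A transition assigns each new edge at the next node to one of the nets or to neither. It is forbidden if it closes a second component containing terminals of the same net. Packings then correspond to source–sink paths in an acyclic network of size $2^{O(h)}|V|$. A shortest path gives an optimal packing, and the unit flow polytope of the network gives the relaxation. □

We close by noting what the construction leaves undecided. It uses nonuniform weights in the complete grid, so it does not apply to switchboxes with unit weights such as the test instances of [GMW96]. It does not determine the complexity of deciding whether two nets on the outer face of a planar graph have any packing. It also gives no constant lower bound greater than one on approximation ratios.
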